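\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SR}{\mathrm{SR1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A feature splitting proximal point algorithm for Dantzig selectors with a nearly optimal convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature splitting algorithms for the Dantzig selector access the data through distributed matrix--vector products. Wu, Chao, Liang, Tang and Zhang proposed a partition-insensitive proximal point algorithm of this type, whose convergence theorem bounds the constraint violation after $T$ iterations by $\cO(T^{-1/2})$. Mirror prox attains $T^{-1}$, and the recent algorithm of Karmarkar, O'Carroll and Sidford for matrix games attains $T^{-3/2}$, up to logarithmic factors. This paper gives a deterministic, partition-insensitive proximal point algorithm with rate $T^{-2}$, again up to logarithmic factors. For every design with $p$ normalized columns, the $\ell_1$ norm of its iterates never exceeds the optimal value $R^*$, and their constraint violation is $\cO(R^*\log^2 p\,\log^2 T/T^2)$. An iteration uses four products with the Gram matrix. There are no parameters to tune, and the bound involves no eigenvalue, dual solution or error bound constant. We also prove that no algorithm based on matrix--vector products, deterministic or randomized, can improve the exponent $2$.
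\end{abstract}

\section{Introduction}\label{sec1}

Regression problems with far more features than samples are now routine, and the Dantzig selector (DS) of \citet{CT07} is a standard estimator for them. Given a design matrix $\bm X\in\R^{n\times p}$, a response $\bm y\in\R^n$ and a tuning parameter $\lambda\ge0$, it solves
\begin{equation}\label{ds}
\min_{\bm\beta\in\R^p}\ \|\bm\beta\|_1\quad\text{s.t.}\quad r(\bm\beta):=\|\bm A\bm\beta-\bm b\|_\infty-\lambda\le0,
\end{equation}
where $\bm A=\bm X^\top\bm X/n$ and $\bm b=\bm X^\top\bm y/n$. Any least squares solution is feasible, so the solution set $\mathcal S^*$ is nonempty. We write $R^*$ for the optimal value and call $r(\bm\beta)$ the constraint violation. Throughout, we assume
\begin{equation}\label{norm}
\max_{1\le j\le p}A_{jj}\le1\qquad\text{and}\qquad r(\bm0)>0 .
\end{equation}
Neither condition is a restriction. The first is the usual column normalization, and is obtained by dividing $\bm A$, $\bm b$ and $\lambda$ by a common constant. If the second fails, then $\bm0$ solves \eqref{ds}.

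The statistical theory of DS parallels that of the Lasso \citep{BRT09}, but its computational theory does not. The Lasso has a smooth loss and can be solved at rate $T^{-2}$ by accelerated gradient methods \citep{BT09}. In \eqref{ds} both the objective and the constraint are nonsmooth. It has been treated by smoothing \citep{BCG11}, by the alternating direction method of multipliers \citep{LPZ12,WY12}, and by primal--dual iterations with an ergodic rate $T^{-1}$ \citep{LBB16}.

When $p$ is very large, it is natural to distribute the features over several machines. \citet{Wu25} proposed a proximal point algorithm (PPA) for this setting. They showed that its iterates do not depend on the partition of the features, a property called partition insensitivity. Their main convergence theorem gives global convergence and an $\cO(1/T)$ bound on the squared step length, which amounts to a constraint violation of order $T^{-1/2}$.

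Better guarantees follow from viewing DS as a family of matrix games. The methods of \citet{Nem04} and \citet{Nes05} solve a game with bounded entries to accuracy $\epsilon$ with $\tO(\epsilon^{-1})$ matrix--vector products. \citet{KOS25,KOS26} reduced this to $\tO(\epsilon^{-8/9})$ and then to $\tO(\epsilon^{-2/3})$. The last bound matches the deterministic lower bound of \citet{KS24} for general games; see \citet{WF26} for randomized lower bounds. To our knowledge, the resulting rate $\tO(T^{-3/2})$ is the best one available for DS uniformly over normalized designs.

The games that arise from DS are special, because their payoff matrix is a Gram matrix. This paper shows that this structure changes the exponent. Our contributions are as follows.
\begin{enumerate}
\item We construct a PPA whose iterates satisfy, for every $T\ge1$,
\[
\|\bm\beta^T\|_1\le R^*,\qquad r(\bm\beta^T)\le\Big(\frac{164\log(2ep)\log(2T)}{T}\Big)^2R^* .
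\]
Thus $\tO(\epsilon^{-1/2})$ matrix--vector products give a violation of at most $\epsilon R^*$.
\item The algorithm is partition-insensitive and requires no eigenvalue computation. Its subproblems are solved by explicit updates, and its total arithmetic cost is $\tO(np\,\epsilon^{-1/2})$ when $\epsilon\ge1/n$.
\item Every algorithm, randomized or not, needs $\Omega(\epsilon^{-1/2})$ products with $\bm X$ or $\bm X^\top$ in the worst case. The matrix--vector complexity of DS is therefore determined up to logarithmic factors.
\end{enumerate}
The price of the faster rate is that the coordinating machine stores a low-rank model of $\bm A$, whereas the PPA of \citet{Wu25} updates only $3p$ variables.

Section \ref{sec2} reviews the algorithms with which we compare. Section \ref{sec3} presents the new algorithm and states the results, and Section \ref{sec4} concludes. The theorems are proved in the Appendices.

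\medskip\noindent\textbf{Notations}: Logarithms are natural, and $\Lambda=\log(2ep)$. The symbol $\tO$ hides powers of $\log p$ and of $\log T$ or $\log(1/\epsilon)$. Exponentials, logarithms and powers of vectors, and the product $\odot$, act entrywise. We put $\bm J=(\bm I_p,-\bm I_p)$, let $\Delta$ be the probability simplex in $\R^{2p}$, and let $\mathcal G=\Delta\times\Delta$. A point of $\mathcal G$ is written $\bm g=(\bm x,\bm w)$, and
\[
D(\bm g,\bm g')=\KL(\bm x,\bm x')+\KL(\bm w,\bm w'),\qquad \KL(\bm x,\bm x')=\sum_jx_j\log(x_j/x_j').
\]
For a positive vector $\bm v\in\R^{2p}\times\R^{2p}$, the notation $\bm g\propto\bm v$ means that $\bm g\in\mathcal G$ is obtained by normalizing each of the two halves of $\bm v$.

\section{Review of Related Algorithms}\label{sec2}

\subsection{Parallel PPA for DS}

Partition $\bm A=(\bm A_1,\dots,\bm A_K)$ by columns, and partition $\bm v\in\R^p$ conformally into $\bm v_{1\cdot},\dots,\bm v_{K\cdot}$. \citet{Wu25} write the constraint of \eqref{ds} as $\bm A\bm\beta-\bm z=\bm b$ with $\|\bm z\|_\infty\le\lambda$ (they do not divide by $n$), and attach a multiplier $\bm u$ to the equation. Their iteration soft-thresholds the blocks $\bm\beta_{i\cdot}$ in parallel, clips $\bm z$, and updates $\bm u$ from $\sum_i\bm A_i\bm\beta_{i\cdot}$. With $\bm q^t=(\bm\beta^t,\bm z^t,\bm u^t)$, their Theorem 2 states that $\bm q^t$ converges to a saddle point $\bm q^*$ and that
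\begin{equation}\label{old}
\|\bm q^T-\bm q^{T+1}\|_{\bm H}^2\le\frac{\|\bm q^0-\bm q^*\|_{\bm H}^2}{T+1}.
\end{equation}
Here $\|\bm q\|_{\bm H}^2=\bm q^\top\bm H\bm q$, and the positive definite matrix $\bm H$ involves the largest eigenvalue of $\bm A$. The last block of $\bm H(\bm q^T-\bm q^{T+1})$ equals $\bm A\bm\beta^{T+1}-\bm z^{T+1}-\bm b$, so \eqref{old} gives $r(\bm\beta^{T+1})\le\cO(T^{-1/2})$. Averaging or Halpern's iteration \citep{Lie21} improves this to $\cO(T^{-1})$. The constants depend on a dual solution and on $\|\bm A\|_2$, which is at least $p/n$ when $\bm A$ has unit diagonal.

On linear programs, primal--dual methods also converge geometrically \citep{LY22,AHLL23}. The ratio is governed by error bound constants of the instance and can be arbitrarily close to $1$. Such results are stronger for a fixed instance as $T\to\infty$. Our subject is the rate that holds uniformly over all problems satisfying \eqref{norm}.

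\subsection{Matrix game algorithms for DS}

The $\ell_1$ ball of radius $R>0$ is $\{R\bm J\bm x:\bm x\in\Delta\}$. With $\bm c=\bm J^\top\bm b+\lambda\bm1_{2p}$, we have $r(\bm\beta)=\max_{\bm w\in\Delta}\bm w^\top(\bm J^\top\bm A\bm\beta-\bm c)$. Minimizing the violation over the ball is therefore the game
\begin{equation}\label{game}
\min_{\bm x\in\Delta}\max_{\bm w\in\Delta}\ \bm w^\top(R\bm J^\top\bm A\bm J\bm x-\bm c),
\end{equation}
and $R^*$ is the smallest radius at which its value is nonpositive. Each $\bm w\in\Delta$ gives a lower bound:
\begin{equation}\label{weak}
\psi_{\bm w}(R):=-\bm c^\top\bm w-R\|\bm A\bm J\bm w\|_\infty\le r(\bm\beta)\qquad\text{whenever }\|\bm\beta\|_1\le R .
\end{equation}
A solver for \eqref{game}, combined with a search over $R$, yields an algorithm for DS. Table \ref{tab1} compares the resulting guarantees.

\begin{table}[ht]\centering\small
\caption{Constraint violation after $\cO(T)$ matrix--vector products.}\label{tab1}
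\begin{tabular}{lll}\toprule
Method & Violation & Constant depends on\\\midrule
PPA of \citet{Wu25} & $\cO(T^{-1/2})$ & $\|\bm A\|_2$, a primal--dual solution\\
Averaged or Halpern variants & $\cO(T^{-1})$ & $\|\bm A\|_2$, a primal--dual solution\\
\citet{Nem04}, \citet{Nes05} & $\tO(T^{-1})$ & $R^*$\\
\citet{KOS26} & $\tO(T^{-3/2})$ & $R^*$\\
Theorem \ref{TH2} & $\tO(T^{-2})$ & $R^*$\\
Theorem \ref{TH4} (lower bound) & $\Omega(T^{-2})$ & $R^*$\\\bottomrule
\end{tabular}
\end{table}

The closest earlier work is \citet{KOS25,KOS26}. We take from it the principle that a product which does not advance the proximal iteration should improve a low-rank model of the matrix. A related principle underlies the quasi-Newton extragradient method of \citet{JJM23}. Karmarkar et al.\ measure the model error in a Frobenius norm weighted by the current strategies, and control the changing weights by a bisection search and a multi-point proximal method. We use the diagonal of a positive semidefinite model error, and feed its decrements back into the iteration.

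\section{Proximal Point Algorithms for DS}\label{sec3}

\subsection{Nonparallel version}

We first fix the radius $R$. For a symmetric $p\times p$ matrix $\bm B$, define
\[
F_{\bm B}(\bm g)=\big(\bm J^\top\bm B\bm J\bm w,\ \ \bm c/R-\bm J^\top\bm B\bm J\bm x\big),\qquad \bm g=(\bm x,\bm w)\in\mathcal G .
\]
Then $F=F_{\bm A}$ is the monotone operator of the game \eqref{game} divided by $R$. The algorithm maintains a model $\bm0\preceq\bm B\preceq\bm A$. Whenever a product $\bm A\bm v$ is computed, the model receives the classical symmetric rank-one update
\begin{equation}\label{sr1}
\SR(\bm B,\bm v)=\bm B+\frac{\bm h\bm h^\top}{\bm v^\top\bm h},\qquad\bm h=(\bm A-\bm B)\bm v,
\end{equation}
with $\SR(\bm B,\bm v)=\bm B$ if $\bm h=\bm0$. To \emph{update $\bm B$ at $\bm g=(\bm x,\bm w)$} means to apply \eqref{sr1} with $\bm v=\bm J\bm x$ and then with $\bm v=\bm J\bm w$.

Iteration $t$ starts from $\bm g^t$ and updates the model at $\bm g^t$, which gives $\bm B_t$. The \emph{prediction step} is an entropic proximal step for the model, with the growing step size $\eta_t=t/(32\Lambda)$. The exact proximal point is a fixed point of the map
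\[
\cT_t(\bm g)\propto\bm g^t\odot\exp\big(-\eta_tF_{\bm B_t}(\bm g)\big).
\]
We approximate it by the regularized extragradient iteration of \citet{CWC21}. Put $\alpha=1/(1+\eta_t)$ and $\bm z^0=\cT_t(\bm g^t)$, and compute
\begin{equation}\label{pred}
\begin{gathered}
\hat{\bm z}^{l}\propto(\bm z^l)^{1-\alpha}\odot\cT_t(\bm z^l)^\alpha,\qquad
\bm z^{l+1}\propto(\bm z^l)^{1-\alpha}\odot\cT_t(\hat{\bm z}^l)^\alpha\qquad(0\le l<l_t),\\
\tilde{\bm g}^t=\cT_t(\bm z^{l_t}),\qquad\text{where } l_t=\big\lceil(1+\eta_t)\log\big(4t^2(1+\eta_t)^6\big)\big\rceil .
\end{gathered}
\end{equation}
This uses no product with $\bm A$.

Next we update the model at $\tilde{\bm g}^t=(\tilde{\bm x}^t,\tilde{\bm w}^t)$, which gives $\bm B_t^+$, and record what was learned:
\begin{equation}\label{learn}
\bm E_t=\bm J^\top(\bm B_t^+-\bm B_t)\bm J,\quad
\bm a^t=\mathrm{diag}(\bm E_t)\in\R^{2p},\quad
\rho_t=\max\big\{\ip{\tilde{\bm x}^t}{\bm E_t\tilde{\bm x}^t},\ip{\tilde{\bm w}^t}{\bm E_t\tilde{\bm w}^t}\big\}^{1/2}.
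\end{equation}
The same two products give $F(\tilde{\bm g}^t)$. With the convention $1/0=\infty$, the \emph{correction step} is
\begin{equation}\label{corr}
\gamma_t=\min\Big\{\frac{\eta_t}2,\frac1{4\rho_t}\Big\},\qquad
\bm g^{t+1}\propto\bm g^t\odot\exp\Big(-\gamma_tF(\tilde{\bm g}^t)-\tfrac12(\bm a^t,\bm a^t)\Big).
\end{equation}
Finally, with $\Gamma_t=\sum_{\tau\le t}\gamma_\tau$, we form
\begin{equation}\label{avg}
(\bar{\bm x}^t,\bar{\bm w}^t)=\frac1{\Gamma_t}\sum_{\tau\le t}\gamma_\tau\tilde{\bm g}^\tau,\qquad
U_t=r(R\bm J\bar{\bm x}^t),\qquad L_t=\psi_{\bar{\bm w}^t}(R).
\end{equation}
These bounds only require averages of products already computed. Algorithm \ref{alg1} collects the steps.

\begin{algorithm}[ht]\small
\caption{PPA with a low-rank model for a fixed radius $R$}\label{alg1}
\begin{algorithmic}
\State \textbf{Initialize:} $\bm B_0^+=\bm0$ and $\bm x^1=\bm w^1=\bm1_{2p}/(2p)$.
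\For{$t=1,2,\dots$}
\State 1. Update $\bm B_{t-1}^+$ at $\bm g^t$ to obtain $\bm B_t$ (two products with $\bm A$).
\State 2. Compute $\tilde{\bm g}^t$ by \eqref{pred}.
\State 3. Update $\bm B_t$ at $\tilde{\bm g}^t$ to obtain $\bm B_t^+$ (two products with $\bm A$).
\State 4. Compute $\bm g^{t+1}$ by \eqref{learn} and \eqref{corr}, and $\bar{\bm x}^t,\bar{\bm w}^t,U_t,L_t$ by \eqref{avg}.
\EndFor
\end{algorithmic}
\end{algorithm}

The prediction--correction structure is that of hybrid proximal extragradient methods \citep{SS99}. The term $\bm a^t$ in \eqref{corr} is modelled on the second-order corrections used in online learning \citep{SL14,CLW21}. It costs little: all models lie below $\bm A$, so each coordinate is penalized by a total of at most $1/2$ during the whole run. In return, every step that is shortened because the model was inaccurate decreases a bounded potential. Consequently at least half of the steps have full length, and $\Gamma_t$ grows quadratically.

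\begin{prop}\label{prop1}
For every $R>0$ and $t\ge1$, Algorithm \ref{alg1} satisfies $0\le U_t-L_t\le256\,\Lambda^2R/t^2$.
\end{prop}

\subsection{Parallel version}

It remains to find the radius and to distribute the products. We approach $R^*$ from below by the inexact Newton scheme of level-set methods \citep{LNN95,ABDFR19}: the next radius is the root of the affine function $\psi_{\bar{\bm w}^t}$. Machine $i$ holds $\bm A_i$ and returns $\bm A_i\bm v_{i\cdot}$ on request, and a coordinator performs the remaining operations. This gives Algorithm \ref{alg2}. If it stops, we keep $\bm\beta^T$ constant from then on.

\begin{algorithm}[ht]\small
\caption{Parallel PPA with a low-rank model for DS}\label{alg2}
\begin{algorithmic}
\State \textbf{Input:} $\bm A_1,\dots,\bm A_K$, $\bm b$ and $\lambda$.
\State \textbf{Initialize:} $R_1=r(\bm0)$, $\bm\beta^0=\bm0$ and $T=0$.
\For{stages $k=1,2,\dots$}
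\State Start Algorithm \ref{alg1} with $R=R_k$, computing each product as $\bm A\bm v=\sum_{i=1}^K\bm A_i\bm v_{i\cdot}$.
\State After each of its iterations $t$:
\State \quad 1. Set $T\leftarrow T+1$. Put $\bm\beta^T=R_k\bm J\bar{\bm x}^t$ if $U_t<r(\bm\beta^{T-1})$, and $\bm\beta^T=\bm\beta^{T-1}$ otherwise.
\State \quad 2. If $U_t\le0$, stop.
\State \quad 3. If $L_t\ge\frac34U_t$, set $R_{k+1}=R_k+L_t/\|\bm A\bm J\bar{\bm w}^t\|_\infty$ and end stage $k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Partition insensitivity]\label{TH1}
The iterates of Algorithm \ref{alg2} are the same for every $K$ and every partition of the features.
\end{thm}

The next theorem is our main result. The index $T$ counts the iterations of all stages together. The proof is in Appendix \ref{appB}.

\begin{thm}\label{TH2}
Assume \eqref{norm}, and let $\{\bm\beta^T\}$ be generated by Algorithm \ref{alg2}.
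\begin{enumerate}
\item (Global convergence). We have $\mathrm{dist}(\bm\beta^T,\mathcal S^*)\to0$. In particular, if \eqref{ds} has a unique solution, then $\bm\beta^T$ converges to it.
\item (Convergence rate). For every integer $T\ge1$,
\begin{equation}\label{rate}
\|\bm\beta^T\|_1\le R^*\qquad\text{and}\qquad
\|\bm A\bm\beta^T-\bm b\|_\infty\le\lambda+\Big(\frac{164\,\Lambda\log(2T)}{T}\Big)^2R^* .
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}
On the scale of squared residuals used in \eqref{old}, the rate \eqref{rate} is $\tO(T^{-4})$ in place of $\cO(T^{-1})$. Since $\|\bm\beta^T\|_1\le R^*$ always holds, the observable number $r(\bm\beta^T)$ is a complete stopping criterion. When $\mathcal S^*$ is not a singleton, we claim convergence to the set only.
\end{rem}

The extra work at the coordinator is accounted for as follows. We count arithmetic operations and scalar elementary functions at unit cost.

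\begin{thm}\label{TH3}
The first $T$ iterations of Algorithm \ref{alg2} use at most $4T$ products with $\bm A$. Apart from these products, they use
\[
\cO\big(p\min\{n,T\}\,T^2\log(2T)\big)\ \text{operations}\qquad\text{and}\qquad\cO\big(p\min\{n,T\}\big)\ \text{memory}.
\]
If the products are evaluated as $\bm X^\top(\bm X\bm v)/n$, then for $0<\epsilon\le1$ a point with $\|\bm\beta\|_1\le R^*$ and $r(\bm\beta)\le\epsilon R^*$ is found in
\begin{equation}\label{work}
\tO\big(np\,\epsilon^{-1/2}+p\min\{n,\epsilon^{-1/2}\}\,\epsilon^{-1}\big)
\end{equation}
operations in total.
\end{thm}

The first term of \eqref{work} is shared among the $K$ machines, and it dominates when $\epsilon\ge1/n$. For comparison, mirror prox takes $\tO(np\,\epsilon^{-1})$ operations on a dense design.

\subsection{Optimality of the rate}

An \emph{$N$-product algorithm} is given $n$, $p$, $\bm y$ and $\lambda$. It may request $N$ products of the form $\bm X\bm v$ or $\bm X^\top\bm u$, and it then returns a vector $\bm\beta$. It may be adaptive and randomized, and its other computations are unrestricted. The first $T$ iterations of Algorithm \ref{alg2}, with the computation of $\bm b$, form such an algorithm with $N=8T+1$.

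\begin{thm}\label{TH4}
Let $N\ge1$, $C\ge1$, $n=N+4$ and $p=3N+10$. There exist $\bm y\in\R^n$ and $\lambda>0$ with the following property. For every $N$-product algorithm there is a design $\bm X$ satisfying \eqref{norm} for which the output obeys
\[
\mathbb P\Big(\|\bm\beta\|_1\le CR^*\ \text{ and }\ r(\bm\beta)\le\frac{R^*}{70(N+3)^2}\Big)<\frac13 .
\]
\end{thm}

Hence \eqref{rate} is optimal up to its logarithmic factors, even if the $\ell_1$ norm may exceed $R^*$ by any constant factor. The theorem does not cover methods that access $\bm X$ in other ways, for instance by factorizing it. The proof is in Appendix \ref{appC}.

\subsection{Statistical accuracy}

Because $\|\bm\beta^T\|_1\le R^*$, the argument of \citet{BRT09} for the exact estimator applies directly to the iterates.

\begin{cor}\label{cor1}
Let $\bm y=\bm X\bm\beta^*+\bm\varepsilon$, where $\bm\beta^*$ has support $S$ of size $s$ and $\|\bm X^\top\bm\varepsilon/n\|_\infty\le\lambda$, with $\lambda>0$. Assume \eqref{norm}, and assume that for some $\kappa>0$ we have $\bm v^\top\bm A\bm v\ge\kappa^2\|\bm v_S\|_2^2$ whenever $\|\bm v_{S^c}\|_1\le\|\bm v_S\|_1$. If $T/\log(2T)\ge164\Lambda\sqrt{\|\bm\beta^*\|_1/\lambda}$, then
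\[
\|\bm\beta^T-\bm\beta^*\|_1\le\frac{12s\lambda}{\kappa^2},\qquad\frac1n\|\bm X(\bm\beta^T-\bm\beta^*)\|_2^2\le\frac{36s\lambda^2}{\kappa^2}.
\]
\end{cor}
\begin{proof}
Put $\bm v=\bm\beta^T-\bm\beta^*$. The vector $\bm\beta^*$ is feasible, so $\|\bm\beta^T\|_1\le R^*\le\|\bm\beta^*\|_1$, and hence $\|\bm v_{S^c}\|_1\le\|\bm v_S\|_1$. By \eqref{rate}, $\|\bm A\bm v\|_\infty\le3\lambda$. Both claims follow from
$\kappa^2\|\bm v\|_1^2/(4s)\le\kappa^2\|\bm v_S\|_2^2\le\bm v^\top\bm A\bm v\le3\lambda\|\bm v\|_1$.
\end{proof}

For $\lambda\asymp\sqrt{\log p/n}$ and bounded $\|\bm\beta^*\|_1$, the corollary requires $\tO(n^{1/4})$ products. The same reasoning gives $\tO(n^{1/2})$ for mirror prox and $\tO(n^{1/3})$ for the method of \citet{KOS26}.

\section{Conclusion and further research}\label{sec4}

We have shown that the worst-case number of matrix--vector products needed to compute DS to relative accuracy $\epsilon$ is $\epsilon^{-1/2}$ up to logarithmic factors, and that a partition-insensitive PPA attains it. The results are theoretical and assume exact arithmetic. We have not optimized the constants or carried out numerical experiments.

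Several questions remain. We do not know which logarithmic factors in \eqref{rate} are necessary, or whether the same rate is possible with $\cO(p)$ memory at the coordinator. It would also be useful to cover the weighted problems that arise from nonconvex DS in \citet{Wu25}. Their weights may vanish, in which case the reduction to the simplex game \eqref{game} does not apply directly.

\appendix

\section{Proofs of Theorems \ref{TH1} and \ref{TH3}}\label{appA}

\subsection{Proof of Theorem \ref{TH1}}

The initial values and the parameters $\eta_t$ and $l_t$ do not involve the partition. Each later quantity is a fixed function of earlier quantities and of sums $\sum_i\bm A_i\bm v_{i\cdot}$. Such a sum equals $\bm A\bm v$ for every partition. The claim follows by induction on the operations performed. \qed

\subsection{Proof of Theorem \ref{TH3}}

Each iteration uses four products. We store the model as a sum of rank-one terms. By Lemma \ref{lem1} below, every update with $\bm h\ne\bm0$ strictly enlarges $\ker(\bm A-\bm B)$. Since $\mathrm{rank}(\bm A)\le n$, there are at most $q=\min\{n,4T\}$ terms, which take $\cO(pq)$ memory.

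Given $\bm A\bm v$, an update \eqref{sr1} costs $\cO(pq)$ operations, and so does an evaluation of $\cT_t$. The prediction step makes $2l_t+2=\cO(T\log(2T))$ such evaluations. The matrix $\bm E_t$ is a sum of at most two known rank-one terms, so \eqref{learn}--\eqref{avg} cost $\cO(p)$ with running sums. Summing over the $T$ iterations proves the first assertion. A product $\bm X^\top(\bm X\bm v)/n$ costs $\cO(np)$, and $T=\tO(\epsilon^{-1/2})$ suffices by Theorem \ref{TH2}. This gives \eqref{work}. \qed

\section{Proofs of Proposition \ref{prop1} and Theorem \ref{TH2}}\label{appB}

\subsection{Preliminaries}

\subsubsection{Lemmas}

\begin{lem}\label{lem1}
If $\bm0\preceq\bm B\preceq\bm A$, then $\bm B'=\SR(\bm B,\bm v)$ is well defined and $\bm B\preceq\bm B'\preceq\bm A$. Moreover, $\ker(\bm A-\bm B')$ contains both $\bm v$ and $\ker(\bm A-\bm B)$.
\end{lem}
\begin{proof}
This is standard. The case $\bm h=\bm0$ is trivial. Otherwise $\bm v^\top\bm h>0$, because $\bm A-\bm B\succeq\bm0$, and so $\bm B'\succeq\bm B$. The Cauchy--Schwarz inequality gives $(\bm u^\top\bm h)^2\le(\bm u^\top(\bm A-\bm B)\bm u)(\bm v^\top\bm h)$ for all $\bm u$, which is $\bm B'\preceq\bm A$. Finally, $(\bm A-\bm B')\bm v=\bm h-\bm h=\bm0$, and $\bm h$ is orthogonal to $\ker(\bm A-\bm B)$.
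\end{proof}

In Algorithm \ref{alg1} we therefore have $\bm0\preceq\bm B_1\preceq\bm B_1^+\preceq\bm B_2\preceq\cdots\preceq\bm A$. By \eqref{norm}, all entries of these matrices lie in $[-1,1]$. Furthermore $\bm E_t\succeq\bm0$ and $\sum_t\bm E_t\preceq\bm J^\top\bm A\bm J$, so
\begin{equation}\label{budget}
a_j^t\ge0\quad\text{and}\quad\sum_ta_j^t\le1\qquad(1\le j\le2p).
\end{equation}
The vectors $\bm J\bm x^t$ and $\bm J\bm w^t$ lie in the kernels of both $\bm A-\bm B_t$ and $\bm A-\bm B_t^+$. The vectors $\bm J\tilde{\bm x}^t$ and $\bm J\tilde{\bm w}^t$ lie in the kernel of $\bm A-\bm B_t^+$. Hence
\begin{equation}\label{exact}
\bm E_t\bm x^t=\bm E_t\bm w^t=\bm0,\qquad
F(\tilde{\bm g}^t)-F_{\bm B_t}(\tilde{\bm g}^t)=(\bm E_t\tilde{\bm w}^t,\,-\bm E_t\tilde{\bm x}^t).
\end{equation}

\begin{lem}\label{lem2}
Let $\bm x\in\Delta$ have positive entries, let $\bm a\in[0,1]^{2p}$, and let $\bm h\in\R^{2p}$ satisfy $\ip{\bm h}{\bm x}=0$ and $|h_j|\le\frac12\sqrt{a_j}$ for all $j$. Then, for every $\bm x'\in\Delta$,
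\begin{align}
\ip{\bm h}{\bm x'}&\le\KL(\bm x',\bm x)+\tfrac3{20}\ip{\bm a}{\bm x},\label{dv1}\\
\ip{\bm h-\bm a}{\bm x'}&\le\KL(\bm x',\bm x)-\tfrac15\ip{\bm a}{\bm x}.\label{dv2}
\end{align}
\end{lem}
\begin{proof}
For any $\bm f\in\R^{2p}$, Jensen's inequality gives
\[
\ip{\bm f}{\bm x'}-\KL(\bm x',\bm x)\le\log\sum_jx_je^{f_j}\le\sum_jx_j(e^{f_j}-1).
\]
For $|h|\le\frac12$ we have $\frac35\le e^h\le1+h+\frac35h^2$, and for $0\le a\le1$ we have $e^{-a}\le1-\frac35a$. Therefore
\[
e^{h_j}\le1+h_j+\tfrac3{20}a_j,\qquad e^{h_j-a_j}\le e^{h_j}-\tfrac9{25}a_j\le1+h_j-\tfrac15a_j .
\]
Take $\bm f=\bm h$ and then $\bm f=\bm h-\bm a$, and use $\ip{\bm h}{\bm x}=0$.
\end{proof}

We also use the three-point identity. If $\bm g'\in\mathcal G$ has positive entries and $\bm g^+\propto\bm g'\odot\exp(-\bm f)$, then
\begin{equation}\label{three}
\ip{\bm f}{\bm g^+-\bm g}=D(\bm g,\bm g')-D(\bm g,\bm g^+)-D(\bm g^+,\bm g'),\qquad\forall\bm g\in\mathcal G .
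\end{equation}
It holds because $\bm f$ differs from $\log\bm g'-\log\bm g^+$ by a constant on each half. All points of $\mathcal G$ generated by Algorithm \ref{alg1} have positive entries.

\subsubsection{Variational inequality for the prediction step}

\begin{lem}\label{lem3}
The point $\tilde{\bm g}^t$ computed in \eqref{pred} satisfies
\begin{equation}\label{vi}
\eta_t\ip{F_{\bm B_t}(\tilde{\bm g}^t)}{\tilde{\bm g}^t-\bm g}\le D(\bm g,\bm g^t)-D(\tilde{\bm g}^t,\bm g^t)+t^{-2},\qquad\forall\bm g\in\mathcal G .
\end{equation}
\end{lem}
\begin{proof}
The contraction argument follows \citet{CWC21}. Write $\eta=\eta_t$, $\cT=\cT_t$ and $\tilde{\bm g}=\tilde{\bm g}^t$. We use the norm $\|(\bm x,\bm w)\|=(\|\bm x\|_1^2+\|\bm w\|_1^2)^{1/2}$, for which Pinsker's inequality reads $D(\bm g,\bm g')\ge\frac12\|\bm g-\bm g'\|^2$. Let $\bm W$ be the linear part of the affine map $\eta F_{\bm B_t}$. It is skew-symmetric, and $\ip{\bm W\bm v}{\bm v'}\le\eta\|\bm v\|\|\bm v'\|$ because the entries of $\bm B_t$ lie in $[-1,1]$. Let $\equiv$ denote equality up to a constant on each half.

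Suppose that $\bm g,\bm g'\in\mathcal G$ satisfy $\log\bm g-\log\bm g'\equiv\bm W\bm v$. Then
\[
D(\bm g,\bm g')+D(\bm g',\bm g)=\ip{\bm W\bm v}{\bm g-\bm g'}\le\tfrac12\eta^2\|\bm v\|^2+\tfrac12\|\bm g-\bm g'\|^2 .
\]
Applying Pinsker's inequality to $D(\bm g',\bm g)$, and then to $D(\bm g,\bm g')$, gives
\begin{equation}\label{stab}
D(\bm g,\bm g')\le\tfrac12\eta^2\|\bm v\|^2\qquad\text{and}\qquad\|\bm g-\bm g'\|\le\eta\|\bm v\| .
\end{equation}
In particular, \eqref{stab} holds for $\bm g=\cT(\bm z)$, $\bm g'=\cT(\bm z')$ and $\bm v=\bm z'-\bm z$.

By Brouwer's theorem $\cT$ has a fixed point $\bm g^\circ$, and $\log\cT(\bm z)\equiv\log\bm g^\circ-\bm W(\bm z-\bm g^\circ)$. Hence
\[
\log\bm z^{l+1}\equiv(1-\alpha)\log\bm z^l+\alpha\log\bm g^\circ-\alpha\bm W(\hat{\bm z}^l-\bm g^\circ).
\]
Take the inner product with $\hat{\bm z}^l-\bm g^\circ$. The last term vanishes by skew symmetry. Also, $\ip{\log\bm z}{\hat{\bm z}^l-\bm g^\circ}$ equals $D(\bm g^\circ,\bm z)-D(\hat{\bm z}^l,\bm z)$ plus a term independent of $\bm z$. We obtain
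\[
D(\bm g^\circ,\bm z^{l+1})-D(\hat{\bm z}^l,\bm z^{l+1})=(1-\alpha)\big[D(\bm g^\circ,\bm z^l)-D(\hat{\bm z}^l,\bm z^l)\big]-\alpha D(\hat{\bm z}^l,\bm g^\circ).
\]
Now $\log\hat{\bm z}^l-\log\bm z^{l+1}\equiv\alpha\bm W(\hat{\bm z}^l-\bm z^l)$ and $\alpha\eta=1-\alpha$. By \eqref{stab} and Pinsker's inequality, $D(\hat{\bm z}^l,\bm z^{l+1})\le(1-\alpha)^2D(\hat{\bm z}^l,\bm z^l)$. It follows that $D(\bm g^\circ,\bm z^{l+1})\le(1-\alpha)D(\bm g^\circ,\bm z^l)$.

By \eqref{stab}, $D(\bm g^\circ,\bm z^0)\le\frac12\eta^2\|\bm g^\circ-\bm g^t\|^2\le4\eta^2$ and $\|\bm z^{l_t}-\tilde{\bm g}\|\le(1+\eta)\|\bm z^{l_t}-\bm g^\circ\|$. Using \eqref{stab} once more,
\[
D(\tilde{\bm g},\cT(\tilde{\bm g}))\le\tfrac12\eta^2\|\bm z^{l_t}-\tilde{\bm g}\|^2\le\eta^2(1+\eta)^2D(\bm g^\circ,\bm z^{l_t})\le4(1+\eta)^6e^{-\alpha l_t}\le t^{-2}.
\]
Finally, apply \eqref{three} with $\bm g'=\bm g^t$ and $\bm f=\eta F_{\bm B_t}(\tilde{\bm g})$, once at $\bm g$ and once at $\tilde{\bm g}$, and subtract. This gives
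\[
\ip{\bm f}{\tilde{\bm g}-\bm g}=D(\bm g,\bm g^t)-D(\tilde{\bm g},\bm g^t)-D(\bm g,\cT(\tilde{\bm g}))+D(\tilde{\bm g},\cT(\tilde{\bm g})),
\]
and \eqref{vi} follows.
\end{proof}

\subsection{Proofs}

\subsubsection{Contraction property}

The following inequality is the core of the analysis. The second term on its left side is the gain that pays for a shortened step.

\begin{prop}\label{prop2}
For every $t\ge1$ and every $\bm g=(\bm x,\bm w)\in\mathcal G$, Algorithm \ref{alg1} satisfies
\begin{equation}\label{key}
\gamma_t\ip{F(\tilde{\bm g}^t)}{\tilde{\bm g}^t-\bm g}+\frac{\gamma_t\rho_t}{2\eta_t}
\le D(\bm g,\bm g^t)-D(\bm g,\bm g^{t+1})+\frac12\ip{\bm a^t}{\bm x+\bm w}+\frac1{2t^2}.
\end{equation}
\end{prop}
\begin{proof}
We drop the index $t$ from $\gamma,\eta,\rho,\bm E,\bm a$ and $\tilde{\bm g}=(\tilde{\bm x},\tilde{\bm w})$. Put
\[
\theta=\gamma/\eta\le\tfrac12,\qquad\hat{\bm a}=(\bm a,\bm a),\qquad\bm d=(\bm E\tilde{\bm w},-\bm E\tilde{\bm x}).
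\]
By \eqref{three} and \eqref{corr},
\[
\gamma\ip{F(\tilde{\bm g})}{\bm g^{t+1}-\bm g}=D(\bm g,\bm g^t)-D(\bm g,\bm g^{t+1})-D(\bm g^{t+1},\bm g^t)+\tfrac12\ip{\hat{\bm a}}{\bm g-\bm g^{t+1}}.
\]
By \eqref{exact}, $F(\tilde{\bm g})=F_{\bm B_t}(\tilde{\bm g})+\bm d$. Since $\bm E$ is symmetric, $\ip{\bm d}{\tilde{\bm g}}=0$. Thus \eqref{vi} at the point $\bm g^{t+1}$, multiplied by $\theta$, gives
\[
\gamma\ip{F(\tilde{\bm g})}{\tilde{\bm g}-\bm g^{t+1}}\le\tfrac12D(\bm g^{t+1},\bm g^t)-\theta D(\tilde{\bm g},\bm g^t)+\frac1{2t^2}-\gamma\ip{\bm d}{\bm g^{t+1}}.
\]
Let $\Phi$ denote the right side of \eqref{key}. Adding the last two displays yields
\begin{equation}\label{mid}
\gamma\ip{F(\tilde{\bm g})}{\tilde{\bm g}-\bm g}\le\Phi-\theta D(\tilde{\bm g},\bm g^t)+\tfrac12\Big[\ip{-2\gamma\bm d-\hat{\bm a}}{\bm g^{t+1}}-D(\bm g^{t+1},\bm g^t)\Big].
\end{equation}

Since $\bm E\succeq\bm0$, the Cauchy--Schwarz inequality gives
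\begin{equation}\label{cs}
|(\bm E\tilde{\bm x})_j|\le\rho\sqrt{a_j},\qquad|(\bm E\tilde{\bm w})_j|\le\rho\sqrt{a_j}.
\end{equation}
By \eqref{exact}, the vectors $\bm E\tilde{\bm x}$ and $\bm E\tilde{\bm w}$ are orthogonal to both $\bm x^t$ and $\bm w^t$. Moreover $2\gamma\rho\le\frac12$. Hence \eqref{dv2} applies at $\bm x^t$ with $\bm h=-2\gamma\bm E\tilde{\bm w}$, and at $\bm w^t$ with $\bm h=2\gamma\bm E\tilde{\bm x}$. The bracket in \eqref{mid} is therefore at most $-\frac15\ip{\hat{\bm a}}{\bm g^t}$. It remains to prove
\begin{equation}\label{gain}
\frac{\theta\rho}2\le\theta D(\tilde{\bm g},\bm g^t)+\frac1{10}\ip{\hat{\bm a}}{\bm g^t}.
\end{equation}

This is clear if $\rho=0$. Otherwise, suppose that $\rho^2=\ip{\tilde{\bm x}}{\bm E\tilde{\bm x}}$; the case of $\tilde{\bm w}$ is identical. By \eqref{cs} and \eqref{exact}, the vector $\bm h=\bm E\tilde{\bm x}/(2\rho)$ satisfies the hypotheses of Lemma \ref{lem2} at $\bm x^t$. So \eqref{dv1} gives
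\[
\frac\rho2=\ip{\bm h}{\tilde{\bm x}}\le\KL(\tilde{\bm x},\bm x^t)+\frac3{20}\ip{\bm a}{\bm x^t}.
\]
Multiplying by $\theta\le\frac12$ proves \eqref{gain}.
\end{proof}

\subsubsection{Rate for a fixed radius}

\begin{proof}[Proof of Proposition \ref{prop1}]
The inequality $L_t\le U_t$ is an instance of \eqref{weak}. For $\tilde{\bm g},\bm g\in\mathcal G$,
\[
R\ip{F(\tilde{\bm g})}{\tilde{\bm g}-\bm g}=\bm w^\top(R\bm J^\top\bm A\bm J\tilde{\bm x}-\bm c)-\tilde{\bm w}^\top(R\bm J^\top\bm A\bm J\bm x-\bm c).
\]
This expression is affine in $\tilde{\bm g}$. At $\tilde{\bm g}=(\bar{\bm x}^t,\bar{\bm w}^t)$, its maximum over $\bm g\in\mathcal G$ is $U_t-L_t$. Sum \eqref{key} over the first $t$ iterations, and use $D(\bm g,\bm g^1)\le2\log(2p)$, the bound \eqref{budget}, and $\sum_\tau\tau^{-2}\le2$. Maximizing over $\bm g$ gives
\begin{equation}\label{sum}
\Gamma_t\,\frac{U_t-L_t}R+\sum_{\tau=1}^t\frac{\gamma_\tau\rho_\tau}{2\eta_\tau}\le2\log(2p)+2=2\Lambda .
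\end{equation}

Call step $\tau$ short if $\gamma_\tau<\eta_\tau/2$, and let $\phi t$ be the number of short steps among the first $t$. A short step has $\gamma_\tau\rho_\tau=\frac14$, so it contributes $1/(8\eta_\tau)\ge4\Lambda/t$ to the sum in \eqref{sum}. Hence
\[
0\le\Gamma_t(U_t-L_t)/R\le2\Lambda(1-2\phi),
\]
and in particular $\phi\le\frac12$. Each of the other $(1-\phi)t$ steps has $\gamma_\tau=\tau/(64\Lambda)$. Their indices are distinct positive integers, so $\Gamma_t\ge(1-\phi)^2t^2/(128\Lambda)$. Therefore
\[
\frac{U_t-L_t}R\le\frac{256\Lambda^2}{t^2}\cdot\frac{1-2\phi}{(1-\phi)^2}\le\frac{256\Lambda^2}{t^2}.\qedhere
\]
\end{proof}

\subsubsection{Convergence rate and global convergence}

For a stage $k$ that is completed in step 3 of Algorithm \ref{alg2}, let $U^{(k)}$, $L^{(k)}$ and $\sigma_k$ be the final values of $U_t$, $L_t$ and $\|\bm A\bm J\bar{\bm w}^t\|_\infty$. The next proposition is the usual analysis of the inexact Newton scheme \citep{LNN95,ABDFR19}, adapted to our setting.

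\begin{prop}\label{prop3}
The radii are well defined and satisfy $0<R_k\le R^*$. Every completed stage $k$ satisfies $U^{(k)}\le2(2/3)^kR^*$.
\end{prop}
\begin{proof}
For $\hat{\bm\beta}\in\mathcal S^*$ we have $\|\bm b\|_\infty\le\lambda+\|\bm A\hat{\bm\beta}\|_\infty\le\lambda+R^*$. Thus $0<R_1\le R^*$. Suppose that $0<R_k\le R^*$ and that stage $k$ is completed. Then $L^{(k)}\ge\frac34U^{(k)}>0$, and the final function $\psi_{\bar{\bm w}^t}$ of this stage is
\[
\psi_k(R)=L^{(k)}-\sigma_k(R-R_k).
\]
By \eqref{weak}, $\psi_k(R^*)\le r(\hat{\bm\beta})\le0$, that is,
\begin{equation}\label{slope}
0<L^{(k)}\le\sigma_k(R^*-R_k)\le\sigma_kR^* .
\end{equation}
Hence $\sigma_k>0$ and $R_k<R_{k+1}\le R^*$.

If stage $k+1$ is also completed, then \eqref{weak} gives $\psi_{k+1}(R_k)\le U^{(k)}\le\frac43L^{(k)}$. Since $R_{k+1}-R_k=L^{(k)}/\sigma_k$, this reads
\[
\frac{L^{(k+1)}}{L^{(k)}}+\frac{\sigma_{k+1}}{\sigma_k}\le\frac43 .
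\]
By the arithmetic--geometric mean inequality, $L^{(k+1)}\sigma_{k+1}\le\frac49L^{(k)}\sigma_k$. Since $\sigma_1\le1$, \eqref{slope} gives $L^{(1)}\sigma_1\le R^*$. Using \eqref{slope} again,
\[
(L^{(k)})^2\le R^*L^{(k)}\sigma_k\le(4/9)^{k-1}(R^*)^2 .
\]
The claim follows from $U^{(k)}\le\frac43L^{(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TH2}]
Each $\bm\beta^T$ is either $\bm0$ or of the form $R_k\bm J\bm x$ with $\bm x\in\Delta$. So $\|\bm\beta^T\|_1\le R^*$ by Proposition \ref{prop3}. Fix $T\ge1$ and put $\epsilon=r(\bm\beta^T)/R^*$. Then $\epsilon\le r(\bm0)/R^*\le1$. If $\epsilon\le T^{-2}$, then \eqref{rate} holds. Assume therefore that $\epsilon>T^{-2}$. In this case the algorithm has not stopped, and every value $U_t$ seen in the first $T$ iterations is at least $\epsilon R^*$.

By Proposition \ref{prop3}, at most $\log_{3/2}(2/\epsilon)$ stages have been completed. The first $T$ iterations thus belong to at most $\log_{3/2}(3/\epsilon)$ stages. If one of them is iteration $t$ of its stage and does not end that stage, then $L_t<\frac34U_t$, and Proposition \ref{prop1} gives
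\[
\epsilon R^*\le U_t<4(U_t-L_t)\le(32\Lambda/t)^2R^* .
\]
So each stage contains at most $1+32\Lambda\epsilon^{-1/2}\le33\Lambda\epsilon^{-1/2}$ of the first $T$ iterations. Since $33/\log(3/2)<82$ and $3/\epsilon<(2T)^2$, we conclude that
\[
T\le82\,\Lambda\,\epsilon^{-1/2}\log(3/\epsilon)\le164\,\Lambda\,\epsilon^{-1/2}\log(2T).
\]
This is \eqref{rate}.

For the first assertion we use the theorem of \citet{Hof52}: the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation of these inequalities. The set $\mathcal S^*=\{\bm\beta:\|\bm\beta\|_1\le R^*,\ r(\bm\beta)\le0\}$ is defined by such a system. Hence $\mathrm{dist}(\bm\beta^T,\mathcal S^*)$ is at most a constant, depending on the instance, times $\max\{r(\bm\beta^T),0\}$. This tends to zero by \eqref{rate}.
\end{proof}

\section{Proof of Theorem \ref{TH4}}\label{appC}

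\subsection{Preliminaries}

We reduce the task of finding the determinant of a random orthogonal matrix to DS. The lemma below is a known consequence of invariance. See \citet{DEM26} and \citet{Sha26} for hidden Haar matrices in matrix--vector lower bounds, and \citet{Aug26} for the hardness of the determinant in a quantum query model.

\begin{lem}\label{lem4}
Let $\bm Q$ be Haar distributed on the orthogonal group $O(m)$. If an algorithm makes at most $m-1$ adaptive products with $\bm Q$ or $\bm Q^\top$, then its output is independent of $\det\bm Q$.
\end{lem}
\begin{proof}
Condition on the internal randomness of the algorithm. An answer $\bm Q^\top\bm u=\bm v$ is equivalent to $\bm Q\bm v=\bm u$. So $k$ answers specify $\bm Q$ on a subspace $V$ of dimension at most $k$. We claim that, given these answers, the restriction $\bm Q:V^\perp\to(\bm QV)^\perp$ is a uniformly distributed isometry.

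This is true for $k=0$. The next query is determined by the past, and only its component in $V^\perp$ (for $\bm Q$) or in $(\bm QV)^\perp$ (for $\bm Q^\top$) gives new information. A uniform isometry, conditioned on the image or preimage of a fixed nonzero vector, is uniform between the two orthogonal complements. The claim follows by induction.

For $k\le m-1$ we have $V^\perp\ne\{\bm0\}$. Composing $\bm Q$ with a reflection along a vector of $V^\perp$ preserves its conditional law and reverses its determinant. Both signs therefore have conditional probability $\frac12$.
\end{proof}

\subsection{Proof}

\emph{The instances.} Put $m=N+3\ge4$, so that $n=m+1$ and $p=3m+1$. Let
\[
\epsilon=\frac1{70m^2},\qquad\lambda=4m,\qquad h=\sqrt{\frac{\epsilon}{4C}},\qquad h'=\Big(1+\frac1{2\lambda}\Big)h\le2h .
\]
Let $\bm e_1$ be the first coordinate vector of $\R^m$. For $\bm Q\in O(m)$, set $\bm M=(\bm I_m-\bm Q)/4$ and
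\[
\bm X=\sqrt n\begin{pmatrix}\bm I_m&\bm M^\top&-\bm M^\top&\bm e_1/2\\ \bm0_m^\top&h\bm1_m^\top&h\bm1_m^\top&h'\end{pmatrix},\qquad
\bm y=\sqrt n\begin{pmatrix}\bm0_m\\ \lambda/h\end{pmatrix}.
\]
The rows of $\bm M$ have norm at most $\frac12$, so $A_{jj}\le1$. Also $\bm b=(\bm0_m,\lambda\bm1_m,\lambda\bm1_m,\lambda+\frac12)$, so $r(\bm0)=\frac12$ and \eqref{norm} holds. A product with $\bm X$ or $\bm X^\top$ can be simulated by one product with $\bm Q^\top$ or $\bm Q$.

For $\bm\beta\in\R^p$ write $\bm X\bm\beta/\sqrt n=(\bm v,\omega)\in\R^m\times\R$. Then $|\omega|\le2h\|\bm\beta\|_1$ and
\begin{equation}\label{res}
\bm A\bm\beta-\bm b=\Big(\bm v,\ \ \bm M\bm v+(h\omega-\lambda)\bm1_m,\ \ -\bm M\bm v+(h\omega-\lambda)\bm1_m,\ \ \frac{v_1-1}2+h'\omega-\lambda\Big).
\end{equation}
Every entry of this vector is at least $-\lambda-r(\bm\beta)$. Consequently
\begin{equation}\label{viol}
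\max\Big\{\|\bm M\bm v\|_\infty,\frac{1-v_1}2\Big\}\le r(\bm\beta)+4h^2\|\bm\beta\|_1=r(\bm\beta)+\frac\epsilon C\|\bm\beta\|_1 .
\end{equation}

Fix an $N$-product algorithm. Say that it succeeds if its output satisfies $\|\bm\beta\|_1\le CR^*$ and $r(\bm\beta)\le\epsilon R^*$. Let $\mathcal F(\bm Q)$ be the event that, on the instance built from $\bm Q$, the vector $\bm v$ associated with its output satisfies
\[
\|(\bm I_m-\bm Q)\bm v\|_\infty\le32m\epsilon\qquad\text{and}\qquad v_1\ge1-16m\epsilon .
\]
Computing $\bm v$ and $\bm Q\bm v$ takes two further products. Thus $\mathcal F(\bm Q)$ can be decided with $N+2=m-1$ products with $\bm Q$ or $\bm Q^\top$.

\medskip\noindent\emph{Two indistinguishable distributions.} Now let $\bm Q$ be uniform on $\{\bm Q\in O(m):\det\bm Q=(-1)^{m+1}\}$, and let $\bm Q'=\bm Q(\bm I_m-2\bm e_1\bm e_1^\top)$. Then $\bm Q'$ is uniform on the other component of $O(m)$. By Lemma \ref{lem4},
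\begin{equation}\label{same}
\mathbb P(\mathcal F(\bm Q))=\mathbb P(\mathcal F(\bm Q')).
\end{equation}
We have $\det(\bm I_m-\bm Q)=\det\bm Q\,\det(\bm Q^\top-\bm I_m)=-\det(\bm I_m-\bm Q)$, so $\bm I_m-\bm Q$ is singular. Let $\bm\xi$ be a uniformly random unit vector in its kernel. The law of $\bm Q$ is invariant under orthogonal conjugation, so $\bm\xi$ is uniform on the unit sphere of $\R^m$. Let $\mathcal E$ be the event $\|\bm\xi\|_1\le4m|\xi_1|$. If $\zeta_1,\dots,\zeta_m$ are independent standard normal variables, then
\begin{equation}\label{bad}
\mathbb P(\mathcal E^c)=\mathbb P\Big(|\zeta_1|<\frac{\sum_{j\ge2}|\zeta_j|}{4m-1}\Big)\le\sqrt{\frac2\pi}\cdot\frac{(m-1)\,\mathbb E|\zeta_2|}{4m-1}\le\frac1{2\pi}.
\end{equation}

\medskip\noindent\emph{The instance built from $\bm Q$.} On $\mathcal E$, the vector $\bm\beta=(\bm\xi/\xi_1,\bm0_{2m+1})$ has $\omega=0$, $\bm M\bm v=\bm0$, $v_1=1$ and $\|\bm v\|_\infty\le\|\bm\beta\|_1\le4m=\lambda$. It is feasible by \eqref{res}, so $R^*\le4m$. If in addition the algorithm succeeds, then for its output the right side of \eqref{viol} is at most $2\epsilon R^*\le8m\epsilon$, and $\mathcal F(\bm Q)$ occurs. Hence
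\begin{equation}\label{succ}
\mathbb P(\text{success on }\bm Q)\le\mathbb P(\mathcal E^c)+\mathbb P(\mathcal F(\bm Q)).
\end{equation}

\medskip\noindent\emph{The instance built from $\bm Q'$.} Since $\bm Q^\top\bm\xi=\bm\xi$, we have $\bm\xi^\top(\bm I_m-\bm Q')\bm v=2\xi_1v_1$ for every $\bm v\in\R^m$. On $\mathcal E$, H\"older's inequality then gives $|v_1|\le2m\|(\bm I_m-\bm Q')\bm v\|_\infty$. If $\mathcal F(\bm Q')$ also occurred, we would have
\[
1\le16m\epsilon+64m^2\epsilon\le68m^2\epsilon<1,
\]
which is impossible. Thus $\mathbb P(\mathcal F(\bm Q'))\le\mathbb P(\mathcal E^c)$.

Together with \eqref{same}, \eqref{bad} and \eqref{succ}, this shows that the success probability, averaged over $\bm Q$, is at most $1/\pi<1/3$. It is therefore less than $1/3$ for at least one $\bm Q$. \qed

\end{document}
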